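# On the quantum complexity of sampling determinantal and Pfaffian point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal point processes (DPPs) describe measurements of free fermions, so a quantum computer should be good at sampling them. Yet known quantum samplers for a general kernel begin with a classical factorization, which cancels their advantage. We remove this step and prove a speedup. Consider a DPP on $N$ items with a Hermitian marginal kernel of trace at most $r$. We assume that kernel entries can be queried in superposition and that a quantum-readable classical memory is available. We assume no spectral gap. After one pass over the diagonal, we sample with total variation error $\varepsilon$ in expected time $\tilde O(r^{3/2})$, where $\tilde O$ hides powers of $\log(N/\varepsilon)$. In the worst case and up to logarithms, this is optimal, and classical samplers need $r^2$ queries. Without that pass, the time is $\tilde O(r^{3/4}\sqrt N+r^{3/2})$, which is optimal for $r\ge N^{2/3}$. For projection kernels it is $\tilde O(\sqrt{Nr}+r^{3/2})$, which is optimal for every $r$. The Pfaffian point processes of fermionic Gaussian states are sampled in expected time $\tilde O(N^{3/2})$, again optimal in the worst case. The main tool is a cascade of beam splitters that prepares a Gaussian state from a block-encoding of its kernel, at an expected cost bounded independently of the spectrum.

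***Keywords:*** Determinantal and Pfaffian point processes, fermionic Gaussian states, block-encodings, query complexity.

## 1 Introduction

Macchi (1975) derived determinantal point processes (DPPs) from the detection statistics of fermions. They now serve as models of diversity and as subsampling tools in machine learning (Kulesza and Taskar, 2012). In these applications a DPP is a random subset of $N$ items, specified by an $N\times N$ Hermitian kernel $K$, and the basic task is to draw a sample. The expected size of a sample is $\operatorname{tr}K$, for which we assume a known upper bound $r$.

The standard classical sampler (Hough, Krishnapur, Peres and Virág, 2006) first diagonalizes $K$ in $O(N^3)$ operations. Given an orthonormal factor of a projection kernel, a sample costs $O(Nr+r^3\log r)$ (Barthelmé, Tremblay and Amblard, 2023). For DPPs of fixed size $r$, Anari, Liu and Vuong (2022) reach $\tilde O(r^\omega)$ per sample after preprocessing, where $\omega$ is the exponent of matrix multiplication.

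Bardenet, Fanuel and Feller (2024) asked whether a quantum computer can do better. Building on Jiang et al. (2018), they gave circuits for DPPs and for a class of Pfaffian point processes (PfPPs). For projection DPPs these have $O(Nr)$ gates, like the circuits of Kerenidis and Prakash (2022). Both constructions start from an orthonormal factorization, and Bardenet et al. point out that computing it seems to cancel the gain. Fanuel and Bardenet (2025) avoid orthogonalization for projection DPPs, at a price that can be exponential in $r$. A provable speedup is known for random spanning trees, a DPP with a special structure (Apers, Gao, Ji and Liu, 2025; Hamoudi, Tanasa and Sridhara, 2026).

We answer the question for all Hermitian kernels, in the model where entries of $K$ can be queried in superposition and small tables can be kept in quantum-readable memory. The table gives expected times and worst-case query lower bounds, up to logarithmic factors.

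| Process | Quantum time | Quantum lower bound | Classical lower bound |
|---|---|---|---|
| Hermitian DPP, diagonal read beforehand | $r^{3/2}$ | $r^{3/2}$ | $r^2$ |
| Projection DPP | $\sqrt{Nr}+r^{3/2}$ | $\sqrt{Nr}+r^{3/2}$ | $N+r^2$ |
| Hermitian DPP | $r^{3/4}\sqrt N+r^{3/2}$ | $\sqrt{Nr}+r^{3/2}$ | $N+r^2$ |
| PfPP of a Gaussian state | $N^{3/2}$ | $N^{3/2}$ | $N^2$ |

In this model the speedup is unconditional. In the third row it is at least $N^{1/8}$, up to logarithms, for every $r$. That row is the only one where the quantum bounds do not always match: they differ by a factor of at most $r^{1/4}$, and only when $r<N^{2/3}$.

Two ideas lead to these bounds. The first concerns eigenvalues near $0$ and $1$. The natural preparation of the underlying fermionic state applies $\sqrt K$ and $\sqrt{I-K}$ to $N$ particles, and these functions are singular at the ends of the spectrum. We instead build the state one spectral scale at a time. Resolving scale $\delta$ costs $1/\delta$ per particle, but we arrange that only $O(\delta N)$ particles are present at that stage. All scales then cost the same.

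The second idea replaces $N$ by $r$. We run a Markov chain whose steps are DPPs on $\tilde O(r)$ items. Their kernels depend on all of $K$, and the usual formula for them involves $(I-K)^{-1}$. We show that each is nevertheless a corner of the inverse of a well-conditioned indefinite matrix, whose entries are rescaled entries of $K$.

Several ingredients are borrowed.

- Access to a matrix through its entries rests on the simulation theorem of Li and Wang (2026), which sharpens Low (2019).
- Antisymmetrization by sorting is due to Abrams and Lloyd (1997) and Berry et al. (2018).
- Paying rarely for high precision is in the spirit of variable-time algorithms (Ambainis, 2012).
- Our chain is a form of intermediate sampling (Dereziński, Calandriello and Valko, 2019; Anari et al., 2022) and of field dynamics (Chen, Feng, Yin and Zhang, 2021).
- Splitting items into copies comes from Anari and Dereziński (2020). Hamoudi et al. (2026) also store heavy items, and also prove lower bounds by repeated sampling.

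On the physics side, Stroeks et al. (2024) block-encode fermionic correlation matrices without preparing the many-body state. Ding, Lin and Wang (2026) prepare thermal and ground states of a given quadratic Hamiltonian with a bath.

Section 2 defines the processes and states the results. Section 3 collects the quantum tools. Section 4 prepares Gaussian states and treats PfPPs, and Section 5 treats DPPs. Section 6 proves the lower bounds. Appendices A and B contain analytic estimates and gate details.

**Notations.** We write $[N]=\{1,\dots,N\}$. The adjoint, entrywise conjugate and pseudo-inverse of $A$ are $A^*$, $\overline A$ and $A^+$. The operator norm is $\|A\|$, and $\preceq$ is the positive semidefinite order. Unless stated otherwise, $\tilde O$ hides powers of $\log(N/\varepsilon)$.

## 2 Determinantal and Pfaffian point processes

### 2.1 Definitions

For a Hermitian $K$ with $0\preceq K\preceq I$, a random set $Y\subseteq[N]$ has law $\mathrm{DPP}(K)$ if $\mathbb P(B\subseteq Y)=\det K_B$ for all $B\subseteq [N]$. Equivalently, with $Z=\mathrm{Diag}(z_i)$,

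$$
\mathbb E\prod_{i\in Y}z_i=\det\big(I+(Z-I)K\big)=\det\big(I-K+K^{1/2}ZK^{1/2}\big).\tag{1}
$$

We use one deeper property (Borcea, Brändén and Liggett, 2009; see also Lyons, 2014).

**Monotonicity.** *If $0\preceq K_1\preceq K_2\preceq I$, there is a coupling of $Y_1\sim\mathrm{DPP}(K_1)$ and $Y_2\sim\mathrm{DPP}(K_2)$ with $Y_1\subseteq Y_2$.*

Our PfPPs are those of Koshida (2021), the class considered by Bardenet et al. (2024). Let $\mathbf S$ be a Hermitian $2N\times2N$ matrix with $N\times N$ blocks $\mathbf S_{ab}$, such that

$$
0\preceq \mathbf S\preceq I,\qquad \mathbf C\,\overline{\mathbf S}\,\mathbf C=I-\mathbf S,\qquad\text{where } \mathbf C=\begin{pmatrix}0&I\\ I&0\end{pmatrix}.\tag{2}
$$

Then $Y\sim\mathrm{PfPP}(\mathbf S)$ means that $\mathbb P(B\subseteq Y)=\operatorname{Pf}\,(\mathbb K(i,j))_{i,j\in B}$ for all $B$, where

$$
\mathbb K(i,j)=\begin{pmatrix}\mathbf S_{21}(i,j)&\mathbf S_{22}(i,j)\\ \mathbf S_{11}(i,j)-\delta_{ij}&\mathbf S_{12}(i,j)\end{pmatrix}.\tag{3}
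$$

The case $\mathbf S_{21}=0$ is $\mathrm{DPP}(\mathbf S_{22})$.

### 2.2 The cost of sampling

A *query* is the map $|i,j,z\rangle\mapsto|i,j,z\oplus K_{ij}\rangle$, with entries given to $O(\log(N/\varepsilon))$ bits, and likewise for $\mathbf S$. *Time* counts queries, one- and two-qubit gates, classical operations, and accesses to a memory that is written classically and can be read in superposition. This is the model of Apers and de Wolf (2022), without their restriction on the number of qubits. An *$\varepsilon$-sample* is a random set whose law is within total variation distance $\varepsilon\le 1/2$ of the target.

**Theorem 2.1 (Sampling DPPs).** *Let $K$ be an $N\times N$ Hermitian matrix with $0\preceq K\preceq I$ and $\operatorname{tr}K\le r$, where $r\in[1,N]$ is known. A quantum algorithm outputs an $\varepsilon$-sample of $\mathrm{DPP}(K)$ in expected time*

1. *$\tilde O(r^{3/2})$, after a one-time classical pass over the diagonal that costs $\tilde O(N)$;*
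2. *$\tilde O(r^{3/4}\sqrt N+r^{3/2})$, with no preprocessing;*
3. *$\tilde O(\sqrt{Nr}+r^{3/2})$, with no preprocessing, if $K$ is promised to be a projection.*

**Theorem 2.2 (Sampling PfPPs).** *For every $\mathbf S$ satisfying (2), a quantum algorithm outputs an $\varepsilon$-sample of $\mathrm{PfPP}(\mathbf S)$ in expected time $\tilde O(N^{3/2})$. It needs no quantum-readable memory besides the entry oracle.*

**Theorem 2.3 (Lower bounds).** *Let $2\le r\le N/2$ be an integer. Suppose an algorithm outputs a $\frac1{10}$-sample of $\mathrm{DPP}(K)$ for every projection $K$ of rank at most $r$. On some such $K$, its expected number of queries is*

$$
\Omega\Big(\sqrt{Nr}+\frac{r^{3/2}}{\log r}\Big)\ \text{ if it is quantum},\qquad \Omega\Big(N+\frac{r^2}{\log r}\Big)\ \text{ if it is classical}.
$$

*The second term of each bound holds even if the diagonal of $K$ is given for free.*

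Since DPPs are PfPPs, Theorem 2.3 with $r=\lfloor N/2\rfloor$ gives the lower bounds in the last row of the table. For constant $\varepsilon$, Markov's inequality turns the expected times into worst-case times of the same order.

## 3 From entries to fermions

### 3.1 Gaussian states

Let $a_1,\dots,a_n$ be the Jordan–Wigner annihilation operators on $n$ qubits. For $K=\sum_k\nu_ku_ku_k^*$ with orthonormal $u_k$ and $\nu_k\in[0,1]$, put $b_k^*=\sum_ju_k(j)a_j^*$ and

$$
\rho_K=\prod_{k=1}^n\big(\nu_k\,b_k^*b_k+(1-\nu_k)\,b_kb_k^*\big).
$$

The following facts are standard; see Bardenet et al. (2024) for an introduction.

- The state $\rho_K$ commutes with the total particle number and satisfies Wick's theorem, with $\langle a_j^*a_i\rangle=K_{ij}$ and $\langle a_ia_j\rangle=0$.
- Measuring its qubits gives a sample of $\mathrm{DPP}(K)$.
- We have $\rho_A\otimes\rho_B=\rho_{A\oplus B}$. Discarding the last qubits replaces the kernel by a leading principal submatrix.
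- For a unitary $V$ on $\mathbb C^n$, let $\Gamma(V)$ act as $V^{\otimes m}$ on antisymmetric $m$-particle states. Then $\Gamma(V)\rho_K\Gamma(V)^*=\rho_{VKV^*}$.
- The particle-hole transformation $a_j\leftrightarrow a_j^*$ maps $\rho_K$ to $\rho_{I-\overline K}$. It consists of an $X$ gate on every qubit and a $Z$ gate on every second qubit.

### 3.2 Block-encodings

A *block-encoding* of $H$ with normalization $\alpha\ge1$ is a unitary $U$ with $(\langle0|\otimes I)U(|0\rangle\otimes I)=H/\alpha$. Ours use $\tilde O(1)$ ancilla qubits, and dimensions are padded to powers of two. A *call* is a use of $U$ or $\overline U$, possibly inverted or controlled. Our circuits consist of explicit gates and of oracles that permute basis states, so $\overline U$ is obtained by conjugating the gates.

Sums and products of block-encoded matrices are block-encoded, with normalizations that add and multiply. We use four more operations, where $H$ is Hermitian (Childs, Kothari and Somma, 2017; Gilyén, Su, Low and Wiebe, 2019).

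- **(B1)** A Chebyshev sum $\sum_{j\le D}p_jT_j(H/\alpha)$ is encoded with normalization $O(1+\sum|p_j|)$, using $O(D)$ calls and $\tilde O(D)$ other operations.
- **(B2)** A unitary encoded with normalization $\alpha$ can be applied using $O(\alpha)$ calls.
- **(B3)** If the nonzero eigenvalues of $H$ have modulus at least $1/\gamma$, with $\gamma\ge1$, then $H^+$ is encoded with normalization $O(\gamma)$, using $\tilde O(\alpha\gamma)$ calls.
- **(B4)** If $\|H\|\le1/2$, then $\tilde O(1)$ controlled uses of $e^{\pm iH}$ encode $H$ with normalization $O(1)$.

**Precision.** Let $\eta$ be a sufficiently large constant power of $\varepsilon/N$. We run the primitives above, and the lemmas of this section, with error or failure probability $\eta$, which costs a factor $\tilde O(1)$. Every run of our algorithms, successful or not, lasts at most a fixed power of $N/\varepsilon$ steps, up to logarithms. These errors therefore change the output law by at most $\varepsilon/2$ and the expected time by $O(1)$, and we treat the primitives as exact. This covers rounded entries and approximate block-encodings. Indeed, by the cosine-sine decomposition, a unitary whose block is $\eta$-close to a contraction is $O(\sqrt\eta)$-close to a unitary with exactly that block.

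Li and Wang (2026, Theorems 1 and 3) prove the following. Let $H$ be a $d\times d$ Hermitian matrix whose columns have Euclidean norm at most $\Lambda$, and whose entries have modulus at most $\Lambda_{\max}\le\Lambda$. Then $e^{-itH}$ can be applied with error $\eta$ using

$$
O\Big(t\Lambda\sqrt d+\sqrt{td\Lambda_{\max}\log(2/\eta)}+\log(2/\eta)\Big)\tag{4}
$$

entry queries. The gate count is larger by a polylogarithmic factor, and the number of qubits is polylogarithmic.

**Lemma 3.1 (Encoding from entries).** *Let $H$ be $d\times d$, with $0\preceq H\preceq\beta I$ and all diagonal entries at most $\tau$, where $\tau\le1\le\beta$. Then $H$ has a block-encoding with normalization $O(\beta)$ that uses $\tilde O(1+\sqrt{d\tau})$ entry queries and gates.*

*Proof.* Positivity gives $|H_{uv}|\le\tau$ and $(H^2)_{uu}\le\beta H_{uu}\le\beta\tau$. Apply (4) to $|1\rangle\langle1|\otimes H$ with $t=1/(2\beta)$, $\Lambda=\sqrt{\beta\tau}$ and $\Lambda_{\max}=\tau$. Then use (B4). ∎

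### 3.3 Beam splitters

The next two lemmas are proved in Appendix B. The first builds a one-particle beam splitter whose angle depends on the eigenvalues of $K$.

**Lemma 3.2 (Spectral rotations).** *Let $K$ be Hermitian and block-encoded with normalization $\alpha$. Let $f,g$ be explicit real functions with $f^2+g^2=1$. Assume that they extend analytically to the strip $|\operatorname{Im}z|\le w\le1$, where they are bounded by an absolute constant. Assume also that their total variation on $[-\alpha,\alpha]$ is at most $v$, with $v\ge1$. Then the unitary*

$$
R=\begin{pmatrix}f(K)&g(K)\\-g(K)&f(K)\end{pmatrix}
$$

*can be compiled and applied with $\tilde O(v\alpha/w)$ calls and other operations.*

The second lemma says that we only pay for the particles that are present.

**Lemma 3.3 (Paying per particle).** *Let $V$ be a unitary on $\mathbb C^n$. Let $\rho$ be an $n$-qubit state that commutes with the particle number and has $\bar m$ particles on average. Then $\rho$ can be turned into $\Gamma(V)\rho\Gamma(V)^*$ with $\tilde O(n)$ operations and an expected number $\bar m$ of uses of $V$.*

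Suppose that we hold $\rho_{x(K)}\otimes\rho_{y(K)}$, for functions $x,y:[0,1]\to[0,1]$. Applying $\Gamma(R)$ and discarding the second register leaves the state

$$
\rho_{z(K)},\qquad z=f^2x+g^2y.\tag{5}
$$

We call this operation *mixing*. Its expected cost is

$$
\tilde O(n)+\operatorname{tr}\big(x(K)+y(K)\big)\cdot\tilde O(v\alpha/w).\tag{6}
$$

Here the circuit for $R$ is compiled only if at least one particle is found.

## 4 From kernels to Gaussian states

### 4.1 A cascade with no spectral gap

**Theorem 4.1 (Gaussian state preparation).** *Let $K$ be an $n\times n$ Hermitian matrix with $0\preceq K\preceq I$, block-encoded with normalization $\alpha$. Then $\rho_K$ can be prepared within trace distance $\varepsilon$, using an expected number $\tilde O(\alpha^2n)$ of calls and other operations. Here $\tilde O$ hides powers of $\log(n\alpha/\varepsilon)$.*

The algorithm learns nothing about the eigenvalues of $K$, which may lie arbitrarily close to $0$ or $1$. It prepares one state that is accurate near $0$ and one that is accurate near $1$, and then mixes them.

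*Proof.* **Step 1: eigenvalues near 0.** For $0<\delta\le1$, let

$$
x_\delta(\lambda)=\delta\big(1-e^{-\lambda/\delta}\big).
$$

On $[0,1]$ this function takes values in $[0,\delta]$. Define

$$
f_\delta(\lambda)=\frac1{\sqrt{\cosh(\lambda/\delta)}},\qquad g_\delta(\lambda)=\frac{\sqrt2\,\sinh(\lambda/2\delta)}{\sqrt{\cosh(\lambda/\delta)}},
$$

so that $f_\delta^2+g_\delta^2=1$. With $u=e^{-\lambda/\delta}$, we have

$$
f_\delta^2=\frac{2u}{1+u^2},\qquad \delta-x_{\delta/2}=\frac\delta2(1+u^2),\qquad\delta-x_\delta=\delta u .
$$

Hence $\delta-x_\delta=f_\delta^2\,(\delta-x_{\delta/2})$, that is,

$$
x_\delta=f_\delta^2\,x_{\delta/2}+g_\delta^2\,\delta.\tag{7}
$$

By (5), mixing $\rho_{x_{\delta/2}(K)}$ with $\rho_{\delta I}$ gives $\rho_{x_\delta(K)}$. The state $\rho_{\delta I}$ is just $n$ independent Bernoulli bits of parameter $\delta$. By Appendix A, the pair $(f_\delta,g_\delta)$ satisfies Lemma 3.2 with $w=\delta$ and $v=2$.

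Let $L=\lceil\log_2(4n/\varepsilon)\rceil$. Start from the vacuum and perform this mixing for $\delta=2^{-L+1},\dots,\frac12,1$.

The state $\rho_{x_{2^{-L}}(K)}$ is a mixture in which the vacuum has weight at least $1-n2^{-L}$. Starting from it would give $\rho_{x_1(K)}$ exactly. Channels contract the trace distance, so our output is within $\varepsilon/4$ of $\rho_{x_1(K)}$.

To bound the cost, note that (5) takes convex combinations. By induction, the state entering stage $\delta$ is Gaussian, and its kernel is a function of $K$ with values in $[0,\delta/2]$. By (6), the expected cost of the stage is

$$
\tilde O(n)+\tfrac32n\delta\cdot\tilde O(\alpha/\delta)=\tilde O(\alpha n).
$$

There are $L$ stages. We have thus prepared $\rho_{x(K)}$ for $x(\lambda)=1-e^{-\lambda}$, at cost $\tilde O(\alpha n)$.

**Step 2: eigenvalues near 1.** The matrix $I-\overline K$ is block-encoded with normalization $1+\alpha$. Run Step 1 on it, in a second register, and apply the particle-hole transformation. The resulting kernel is $I-x(I-K)=y(K)$, with $y(\lambda)=e^{\lambda-1}$. The error is again at most $\varepsilon/4$.

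**Step 3: gluing.** Write $e^z-1-z=z^2h(z)^2$, with $h>0$ on the real line. Then

$$
y(\lambda)-\lambda=(1-\lambda)^2h(\lambda-1)^2,\qquad\lambda-x(\lambda)=\lambda^2h(-\lambda)^2 .
$$

The sum of these two quantities is

$$
\Delta(\lambda)=y(\lambda)-x(\lambda)=2e^{-1/2}\cosh(\lambda-\tfrac12)-1>0.
$$

Set

$$
f(\lambda)=\frac{(1-\lambda)\,h(\lambda-1)}{\sqrt{\Delta(\lambda)}},\qquad g(\lambda)=\frac{\lambda\,h(-\lambda)}{\sqrt{\Delta(\lambda)}}.\tag{8}
$$

Then $f^2+g^2=1$, and

$$
f^2x+g^2y=\frac{(y-\lambda)x+(\lambda-x)y}{y-x}=\lambda .
$$

Mixing the two registers therefore gives $\rho_K$, within trace distance $\varepsilon/2$. By Appendix A, Lemma 3.2 applies with $w=1/4$ and $v=O(\alpha)$. There are at most $2n$ particles, so this step costs $\tilde O(\alpha^2n)$. ∎

### 4.2 The case of Pfaffian point processes

A PfPP on $N$ items can be read off a number-conserving state on $2N$ modes. The doubling goes back to Araki (1970).

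*Proof of Theorem 2.2.* Let $\Omega$ be the $2N\times2N$ unitary whose rows $2j-1$ and $2j$ are $(e_j+e_{N+j})^\top/\sqrt2$ and $i(e_{N+j}-e_j)^\top/\sqrt2$. Put $M=\Omega\mathbf S\Omega^*$. Then $0\preceq M\preceq I$. Since $\overline\Omega=\Omega\mathbf C$, condition (2) gives $\overline M=I-M$.

Each entry of $M$ is a combination of four entries of $\mathbf S$. Lemma 3.1 with $\beta=\tau=1$ thus encodes $\overline M$ at cost $\tilde O(\sqrt N)$. Theorem 4.1 then prepares $\rho_{\overline M}$ on $2N$ qubits in expected time $\tilde O(N^{3/2})$.

Let $\gamma_k=a_k+a_k^*$ for $k\in[2N]$. In the state $\rho_{\overline M}$,

$$
\langle\gamma_k\gamma_l\rangle=\langle a_ka_l^*\rangle+\langle a_k^*a_l\rangle=(\delta_{kl}-\overline M_{kl})+M_{kl}=2M_{kl}.
$$

The operators $c_j=(\gamma_{2j-1}+i\gamma_{2j})/2$, for $j\in[N]$, satisfy the canonical anticommutation relations. The column $\xi=(c_1,\dots,c_N,c_1^*,\dots,c_N^*)^\top$ equals $\Omega^*\gamma/\sqrt2$. Hence $\langle\xi_k\xi_l^*\rangle=(\Omega^*M\Omega)_{kl}=\mathbf S_{kl}$, and (3) reads

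$$
\mathbb K(i,j)=\begin{pmatrix}\langle c_i^*c_j^*\rangle&\langle c_i^*c_j\rangle\\ \langle c_ic_j^*\rangle-\delta_{ij}&\langle c_ic_j\rangle\end{pmatrix}.
$$

By Wick's theorem, $\langle\prod_{j\in B}c_j^*c_j\rangle=\operatorname{Pf}(\mathbb K(i,j))_{i,j\in B}$. Measuring the commuting projectors $c_j^*c_j$ therefore samples $\mathrm{PfPP}(\mathbf S)$.

Finally, $2c_j^*c_j-I=i\gamma_{2j-1}\gamma_{2j}$ acts as $\sigma_y$ on qubit $2j-1$ and as $\sigma_x$ on qubit $2j$. We measure these two Pauli operators, and keep item $j$ when the outcomes agree. ∎

## 5 Sampling DPPs at a cost set by their size

Lemma 3.1 and Theorem 4.1 already sample any Hermitian DPP in time $\tilde O(N^{3/2})$. We now bring in the trace. Write $\mu=\mathrm{DPP}(K)$ and $\varphi_i=K^{1/2}e_i$, so that $\varphi_i^*\varphi_j=K_{ij}$ and $\sum_i\varphi_i\varphi_i^*=K$.

### 5.1 A chain of small DPPs

Let

$$
\kappa=\lceil10\log(3N/\eta)\rceil\ge8,\qquad q_i=\min\{1,\ \kappa K_{ii}+1/N\}.
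$$

The term $1/N$ only serves to make rounding harmless. We have $\sum_iq_i\le2\kappa r$, and $K_{ii}/q_i\le1$ for all $i$. Moreover $K_{ii}/q_i\le1/\kappa$ whenever $q_i<1$.

For $T\subseteq[N]$, let $V_T$ be the matrix with columns $\varphi_i/\sqrt{q_i}$, $i\in T$. Put

$$
A_T=I-K+V_TV_T^*,\qquad K^{(T)}=V_T^*A_T^{-1}V_T,
$$

the latter when $A_T$ is invertible. Since $V_TV_T^*\preceq A_T$, we have $0\preceq K^{(T)}\preceq I$. Let $\mu_T=\mathrm{DPP}(K^{(T)})$, a law on subsets of $T$. If $A_T$ is singular, let $\mu_T$ be the point mass at $\emptyset$.

The chain starts from $Y_0=\emptyset$. At step $t$:

1. Draw $X_t$, which contains each $i$ independently with probability $q_i$.
2. Set $T_t=Y_{t-1}\cup X_t$ and draw $Y_t\sim\mu_{T_t}$.

**Lemma 5.1 (Invariance).** *A step of the chain preserves $\mu$.*

*Proof.* In (1), take $z_i=y_i/q_i$ for $i\in T$ and $z_i=0$ otherwise. This gives

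$$
\sum_{B\subseteq T}\mu(B)\prod_{i\in B}\frac{y_i}{q_i}=\det\big(A_T+V_T(\mathrm{Diag}(y)-I)V_T^*\big).
$$

At $y=1$ the value is $\det A_T$. When this is positive, the right-hand side equals $\det A_T\cdot\det(I+(\mathrm{Diag}(y)-I)K^{(T)})$. Comparing with (1), we find $\mu_T(B)\propto\mu(B)\prod_{i\in B}q_i^{-1}$ for $B\subseteq T$.

Now let $Y\sim\mu$, and let $X$ be an independent draw as in step 1. For $B\subseteq T$,

$$
\mathbb P(Y=B,\ Y\cup X=T)=\mu(B)\prod_{i\in T\setminus B}q_i\prod_{i\notin T}(1-q_i).
$$

So the conditional law of $Y$ given $Y\cup X=T$ is $\mu_T$. Resampling from it preserves the law of $Y$. ∎

Call $X$ *good* if it contains every $i$ with $q_i=1$, if $|X|\le4\kappa r$, and if $\|A_X-I\|\le1/2$.

**Lemma 5.2 (Good sets).** *Each $X_t$ is good with probability at least $1-\eta$.*

*Proof.* The first condition holds almost surely. The second fails with probability at most $e^{-2\kappa r/3}$, by Chernoff's bound. For the third, write

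$$
A_X-I=\sum_{i:\,q_i<1}\Big(\frac{1_{i\in X}}{q_i}-1\Big)\varphi_i\varphi_i^* .
$$

The summands are independent and centered, with norm at most $1/\kappa$. The sum of their expected squares is at most $\sum_{q_i<1}(K_{ii}/q_i)\varphi_i\varphi_i^*\preceq I/\kappa$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives

$$
\mathbb P\big(\|A_X-I\|>\tfrac12\big)\le2N\exp\Big(-\frac{1/8}{1/\kappa+1/(6\kappa)}\Big)\le2Ne^{-\kappa/10}.
$$

The total failure probability is at most $3Ne^{-\kappa/10}\le\eta$. ∎

**Proposition 5.3 (Mixing time).** *The law of $Y_t$ is within total variation distance $r2^{-t}+t\eta$ of $\mu$.*

*Proof.* Fix a good $X$, a set $T\supseteq X$ and an item $i\notin T$. Put $T'=T\cup\{i\}$ and $u=\varphi_i/\sqrt{q_i}$, so that $A_{T'}=A_T+uu^*$. We have $A_{T'}\succeq A_T\succeq A_X\succeq I/2$. Also $q_i<1$, because $i\notin X$. For $Y'\sim\mu_{T'}$, it follows that

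$$
p:=\mathbb P(i\in Y')=u^*A_{T'}^{-1}u\le2/\kappa .
$$

The set $Y'\setminus\{i\}$ is a DPP on $T$ with kernel $V_T^*A_{T'}^{-1}V_T\preceq K^{(T)}$. By monotonicity, we can couple $Y'$ with $Y\sim\mu_T$ so that $Y'\setminus\{i\}\subseteq Y$. Using $V_TV_T^*\preceq A_T$ and $A_T^{-1}\succeq A_{T'}^{-1}$,

$$
\mathbb E|Y\setminus Y'|=\operatorname{tr}\big[V_TV_T^*(A_T^{-1}-A_{T'}^{-1})\big]\le\operatorname{tr}\big[A_T(A_T^{-1}-A_{T'}^{-1})\big]=\operatorname{tr}\big[uu^*A_{T'}^{-1}\big]=p .
$$

Thus $\mathbb E|Y\triangle Y'|\le2p\le4/\kappa\le1/2$.

For any sets $B$ and $B'$, one can pass from $B\cup X$ to $B'\cup X$ by at most $|B\triangle B'|$ insertions and deletions, through supersets of $X$. Composing couplings, $\mu_{B\cup X}$ and $\mu_{B'\cup X}$ can be coupled with expected symmetric difference at most $|B\triangle B'|/2$.

Run a second chain $Y'_t$ from $Y_0'\sim\mu$, with the same sets $X_t$, and use this coupling whenever $X_t$ is good. By Lemma 5.1, $Y'_t\sim\mu$. Given that $X_1,\dots,X_t$ are good,

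$$
\mathbb P(Y_t\ne Y'_t)\le\mathbb E|Y_t\triangle Y_t'|\le2^{-t}\,\mathbb E|Y'_0|\le r2^{-t}.
$$

Lemma 5.2 concludes the proof. ∎

We run $t_*=\lceil\log_2(4r/\varepsilon)\rceil$ steps, and abort if some $|X_t|$ exceeds $4\kappa r$. By Lemma 5.2 and our convention on precision, we may assume that all the $X_t$ are good.

We have $X_t\subseteq T_t\subseteq X_1\cup\dots\cup X_t$. Each good $X$ satisfies $V_XV_X^*=A_X-I+K\preceq\frac32I$. Hence every set $T$ met by the chain satisfies

$$
|T|=\tilde O(r),\qquad A_T\succeq I/2,\qquad\|K+V_TV_T^*\|\le\beta:=1+2t_*=\tilde O(1).\tag{9}
$$

### 5.2 Encoding the conditional kernel

The definition of $K^{(T)}$ involves $K^{1/2}$, to which we have no cheap access. The next lemma removes it. Let

$$
F=\big(K^{1/2}\ \ V_T\big),\qquad G=F^*F,\qquad J=I_N\oplus(-I_T).
$$

The matrices $G$ and $J$ are indexed by the disjoint union of $[N]$ and $T$. The entries of $G$ have the form $K_{ij}$, $K_{ij}/\sqrt{q_i}$, $K_{ij}/\sqrt{q_j}$ or $K_{ij}/\sqrt{q_iq_j}$.

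**Lemma 5.4 (An indefinite Gram matrix).** *Under (9), we have $0\preceq G\preceq\beta I$. The matrix $J-G$ is invertible, with $\|(J-G)^{-1}\|\le1+2\beta$, and*

$$
K^{(T)}=I+\big[(J-G)^{-1}\big]_{T,T}.
$$

*Proof.* We have $\|G\|=\|FF^*\|=\|K+V_TV_T^*\|\le\beta$. Also $FJF^*=K-V_TV_T^*=I-A_T$. Therefore

$$
(J-F^*F)\big(J+JF^*A_T^{-1}FJ\big)=I+F^*\big[A_T^{-1}-I-(I-A_T)A_T^{-1}\big]FJ=I .
$$

So $(J-G)^{-1}=J+JF^*A_T^{-1}FJ$. Its norm is at most $1+2\beta$, and its $(T,T)$ block is $-I+V_T^*A_T^{-1}V_T$. ∎

Applied directly to $G$, Lemma 3.1 would cost about $\sqrt N$ per call. We first flatten the diagonal. Fix $\tau\in[1/N,1]$, and call $i$ *heavy* if $K_{ii}>\tau$. There are at most $r/\tau$ heavy items.

**Proposition 5.5 (Cost of a call).** *Assume (9). Suppose that $T$ and the heavy items, with prefix sums of the numbers $\lceil K_{ii}/\tau\rceil-1$, are stored in memory. Then $K^{(T)}$ has a block-encoding with normalization $\tilde O(1)$ and cost $\tilde O(\sqrt{N\tau+r})$. If $K$ is a projection, a cost of $\tilde O(\sqrt r)$ is achieved with only $T$ in memory.*

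*Proof.* Replace each index $a$ of $G$ by $n_a$ copies. For $i\in[N]$, take $n_i=\max\{1,\lceil K_{ii}/\tau\rceil\}$. For the indices in $T$, take $n_a=2^b$, where $1/\tau\le2^b<2/\tau$. The total number $d$ of copies satisfies

$$
d\le N+\frac{r+2|T|}{\tau},\qquad\text{so}\qquad d\tau=\tilde O(N\tau+r).
$$

Let $W$ be the isometry that sends $e_a$ to the uniform superposition of the copies of $a$, and let $H=WGW^*$. Then $0\preceq H\preceq\beta I$. The entry of $H$ between a copy of $a$ and a copy of $a'$ is $G_{aa'}/\sqrt{n_an_{a'}}$. The diagonal entries of $G$ are $K_{ii}$ on $[N]$ and at most $1$ on $T$, so those of $H$ are at most $\tau$.

The copies are addressed as follows. The first copy of $i\in[N]$ has address $i$. The remaining copies of the heavy items are numbered consecutively, and are traced back to their item by binary search in the prefix sums. A copy of an element of $T$ is addressed by its position in $T$ and a string of $b$ bits. An entry of $H$ thus takes $O(1)$ kernel queries and $\tilde O(1)$ other operations. Lemma 3.1 encodes $H$ with normalization $O(\beta)$, at cost $\tilde O(\sqrt{N\tau+r})$.

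Let $J'$ be the diagonal sign matrix that gives each copy the sign of its index in $J$. Then $J'W=WJ$, and so $(J'-H)W=W(J-G)$. On the orthogonal complement of the range of $W$, the Hermitian matrix $J'-H$ acts as $J'$. Lemma 5.4 now gives $\|(J'-H)^{-1}\|\le1+2\beta$ and

$$
K^{(T)}=I+W_T^*(J'-H)^{-1}W_T,
$$

where $W_T$ is the restriction of $W$ to $\mathbb C^T$. This restriction only appends $b$ qubits and applies Hadamard gates to them. By (B3), the inverse takes $\tilde O(1)$ calls, with normalization $\tilde O(1)$. This proves the first claim.

Now let $K$ be a projection. The columns of $V_T$ lie in the range of $K$. So $A_T$ equals $I$ on $\ker K$, and equals $V_TV_T^*$ on the range of $K$, where its spectrum lies in $[1/2,\beta]$. Therefore

$$
K^{(T)}=V_T^*(V_TV_T^*)^+V_T=G_TG_T^+,\qquad\text{where } G_T=V_T^*V_T .
$$

The matrix $G_T$ has size $\tilde O(r)$, diagonal entries at most $1$, and nonzero eigenvalues in $[1/2,\beta]$. Apply Lemma 3.1 with $\tau=1$, and then (B3). ∎

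### 5.3 The complete sampler

We use two results of Apers and de Wolf (2022, Claims 1 and 2 of the arXiv version). First, a quantum algorithm of running time $Q$ that queries a uniformly random string can be simulated without the string, with the same output law, in time $\tilde O(Q)$. Second, a set of at most $k$ marked items in $[N]$, with $k\ge1$, can be listed in time $\tilde O(\sqrt{Nk})$. Repetition reduces the failure probability of this search to $\eta$.

*Proof of Theorem 2.1.* Run $t_*$ steps of the chain. To draw $Y_t$, prepare $\rho_{K^{(T_t)}}$ by Theorem 4.1 with error $\varepsilon/(4t_*)$, and measure it. By (9) and Proposition 5.5, this takes an expected number $\tilde O(r)$ of calls and other operations.

The preparations contribute $\varepsilon/4$ to the error. The term $r2^{-t_*}$ of Proposition 5.3 contributes at most $\varepsilon/4$. The remaining $\varepsilon/2$ covers all terms in $\eta$. It remains to count the time.

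1. Read the diagonal and take $\tau=r/N$. Store the table of heavy items, the items with $q_i=1$, and the prefix sums of $-\log(1-q_i)$ over the other items. The successive elements of $X_t$ are then drawn by binary search with exponential increments, in total time $\tilde O(r)$. A call costs $\tilde O(\sqrt r)$, so a sample costs $\tilde O(r^{3/2})$.

2. Take $\tau=r^{-1/2}$. Listing the at most $r^{3/2}$ heavy items takes time $\tilde O(r^{3/4}\sqrt N)$. To draw $X_t$, use the random string to give each item a uniform label in $[0,1]$, and list the items whose label is below $q_i$. This takes time $\tilde O(\sqrt{Nr})$. The calls cost
$$
\tilde O(r)\cdot\tilde O\Big(\sqrt{Nr^{-1/2}+r}\Big)=\tilde O\big(r^{3/4}\sqrt N+r^{3/2}\big).
$$

3. Draw $X_t$ as in case 2, and use the second claim of Proposition 5.5. No heavy items are needed, and the total is $\tilde O(\sqrt{Nr}+r^{3/2})$. ∎

## 6 Lower bounds

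We use the adversary method in the following form. Consider two disjoint sets of Boolean inputs, with a relation between them. Suppose that each input of the first set has $m$ partners, and each input of the second has $m'$. Let $\ell_{x,e}$ count the partners of $x$ that differ from $x$ at position $e$. Distinguishing the two sets with bounded error takes

$$
\Omega\left(\sqrt{\frac{mm'}{\max\ell_{x,e}\,\ell_{y,e}}}\right)\quad\text{and}\quad\Omega\left(\frac1{\max\min\{\ell_{x,e}/m,\ \ell_{y,e}/m'\}}\right)
$$

quantum and classical queries, respectively (Ambainis, 2002; Aaronson, 2006). The maxima are over partners $x,y$ and positions $e$ where they differ. By Markov's inequality, the bounds also hold for expected query counts.

For example, relate even and odd $k\times k$ permutation matrices when they differ by a swap of two rows. Then $m=m'=\binom k2$. An entry equal to $1$ changes in $k-1$ partners, and an entry equal to $0$ changes in one. Hence recovering a permutation matrix from its entries takes

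$$
\Omega(k^{3/2})\ \text{quantum queries},\qquad\Omega(k^2)\ \text{classical queries}.\tag{10}
$$

*Proof of Theorem 2.3.* Let $\Pi$ be the matrix of a permutation $\pi$ of $[r]$, and let

$$
K_\pi=\frac12\begin{pmatrix}I&\Pi\\ \Pi^\top&I\end{pmatrix}\oplus0_{N-2r}.
$$

This is a projection of rank $r$, whose diagonal does not depend on $\pi$. Its DPP picks one element from each pair $\{i,r+\pi(i)\}$, uniformly and independently.

Consider the event that exactly one of $i$ and $r+j$ is sampled. It has probability $1$ if $j=\pi(i)$, and $1/2$ otherwise. For a $\frac1{10}$-sample, these probabilities are at least $0.9$ and at most $0.6$. By Hoeffding's inequality and a union bound, $O(\log r)$ independent samples determine $\pi$ with probability $0.99$. By (10), a sample needs $\Omega(r^{3/2}/\log r)$ quantum queries or $\Omega(r^2/\log r)$ classical queries.

Next take $K$ diagonal, with $r-1$ or $r$ entries equal to $1$ and the others equal to $0$. The size of one sample distinguishes the two cases with probability $0.9$. Relate inputs that differ in one position. Then $m=N-r+1$, $m'=r$, and the relevant counts $\ell$ equal $1$. This gives $\Omega(\sqrt{Nr})$ quantum queries and $\Omega(N)$ classical queries. ∎

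Theorem 2.1 has no counterpart for PfPPs. For $r$ well below $N$, they are provably harder to sample than DPPs of the same expected size.

**Proposition 6.1 (Pairing is costly).** *Let $N$ be large enough and $16\le r\le N$. A quantum algorithm that outputs a $\frac1{10}$-sample of every $\mathrm{PfPP}(\mathbf S)$ of expected size at most $r$ needs $\Omega(r\sqrt N/\log N)$ expected queries in the worst case.*

*Proof.* Let $k=\lfloor N/2\rfloor$ and $p=\min\{r/(2k),1/3000\}$, so that $kp\ge8$. For a permutation $\pi$ of $[k]$, consider the Gaussian state

$$
\prod_{i=1}^k\big(\sqrt{1-p}+\sqrt p\;a_i^*a_{k+\pi(i)}^*\big)|\emptyset\rangle .
$$

Its PfPP keeps each pair $\{i,k+\pi(i)\}$ independently with probability $p$. Each entry of its matrix $\mathbf S$ depends on at most one entry of $\Pi$.

Modify the sampler in two ways. Relabel both halves of the ground set uniformly at random before running it, and undo the relabeling on the output. Then replace outputs of size above $20kp$ by $\emptyset$. By symmetry, all matched pairs now have the same inclusion probability $p_1$. All other pairs $\{i,k+j\}$ have the same inclusion probability $p_0$.

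By Chebyshev's and Markov's inequalities, the output contains at least $kp/2$ matched pairs with probability at least $1-\frac12-\frac1{10}-\frac1{10}$. Hence $p_1\ge0.15\,p$. The output contains at most $(10kp)^2$ pairs $\{i,k+j\}$, so $p_0\le200p^2\le p/15$.

By Chernoff's bound, $O(p^{-1}\log k)$ samples determine $\pi$ with probability $0.99$. By (10), each sample needs $\Omega(pk^{3/2}/\log k)=\Omega(r\sqrt N/\log N)$ queries. ∎

## 7 Discussion

Given coherent access to the entries of a Hermitian kernel, a quantum computer samples the DPP with polynomially fewer queries than any classical algorithm can in the worst case. It needs neither a factorization nor a spectral gap. The speedup uses the fermionic origin of DPPs, since Theorem 4.1 builds the state itself by interference.

The input model matters. If the entries come from a formula, the oracle is an ordinary circuit. If they are stored, it requires quantum-readable memory. If the kernel is only specified through spanning vectors, computing its entries is a separate cost. The algorithms are also meant for fault-tolerant machines.

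Two gaps remain open. For general Hermitian kernels with $r<N^{2/3}$ and no preprocessing, the query complexity lies between $\sqrt{Nr}+r^{3/2}$ and $r^{3/4}\sqrt N$, up to logarithms. For PfPPs of expected size $r\ll N$, it lies between $r\sqrt N$ and $N^{3/2}$. An algorithm at the lower end would presumably need a chain that proposes pairs of items rather than single items.

## Appendix A. Mathematical details

We check the hypotheses of Lemma 3.2.

**The pair $(f_\delta,g_\delta)$.** Let $z=\lambda/\delta$, with $|\operatorname{Im}z|\le1$. Then

$$
\operatorname{Re}\cosh z=\cosh(\operatorname{Re}z)\cos(\operatorname{Im}z)>\tfrac12 .
$$

The principal square root of $\cosh z$ is therefore analytic on this strip. Moreover $|f_\delta|^2\le2$ and $|g_\delta|^2=|1-f_\delta^2|\le3$. On the real line, $f_\delta$ is unimodal with values in $[0,1]$, and $g_\delta$ increases from $-1$ to $1$. Both have total variation at most $2$.

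**The pair (8).** Let $|\operatorname{Im}z|\le1/4$. By Taylor's formula,

$$
h(z)^2=\int_0^1(1-t)e^{tz}\,dt .
$$

This has positive real part, so $h$ is analytic on the strip. Next, since $2e^{-1/2}\cos(1/4)>7/6$,

$$
\operatorname{Re}\Delta(z)\ge\big(2e^{-1/2}\cos\tfrac14-1\big)\cosh(\operatorname{Re}z-\tfrac12)\ge\tfrac16\cosh(\operatorname{Re}z-\tfrac12).
$$

Hence $f$ and $g$ are analytic on the strip. The numerators of $f^2$ and $g^2$ are $e^{z-1}-z$ and $e^{-z}-1+z$. Both are $O(\cosh(\operatorname{Re}z-\frac12))$, so $f$ and $g$ are bounded there. By Cauchy's estimate, their derivatives are bounded on the real line. Their total variation on $[-\alpha,\alpha]$ is thus $O(\alpha)$.

## Appendix B. Gate details

### B.1 Proof of Lemma 3.2

The function $x\mapsto f(\alpha x)$ is analytic and bounded inside the ellipse with foci $\pm1$ and semi-minor axis $w/\alpha$. By Bernstein's theorem, its Chebyshev coefficients satisfy $|p_j|=O((1+w/\alpha)^{-j})$. Truncation at degree $D=\tilde O(\alpha/w)$ therefore has error at most $\eta$. A fast cosine transform computes the coefficients to the required precision in time $\tilde O(D)$.

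For $j\ge1$, integration by parts gives

$$
|p_j|=\frac2\pi\Big|\int_0^\pi f(\alpha\cos\theta)\cos(j\theta)\,d\theta\Big|\le\frac{2v}{\pi j}.
$$

Thus $\sum_{j\le D}|p_j|=\tilde O(v)$, and the same holds for $g$. By (B1), the unitary $R=I\otimes f(K)+i\sigma_y\otimes g(K)$ is encoded with normalization $\tilde O(v)$, using $O(D)$ calls. Now apply (B2). ∎

### B.2 Proof of Lemma 3.3

Measure the Hamming weight $m$. Averaged over its outcomes, this measurement leaves $\rho$ unchanged.

Convert the occupation string into the increasing list of its $m$ occupied positions. This bijection and its inverse both have classical circuits of size $\tilde O(n)$. In one direction, sort the positions by their occupation bit. In the other, merge the list with $1,\dots,n$, mark the duplicates, and sort again. The conversion can therefore be done reversibly and in place with $\tilde O(n)$ gates.

We then antisymmetrize the list, following Berry et al. (2018). Fix a sorting network on $m$ registers with $\tilde O(m)$ comparators, each of which writes its outcome in a fresh qubit. On distinct inputs, the resulting record depends only on their relative order $\pi$. Its parity gives the sign of $\pi$.

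Sort $m$ registers, each in uniform superposition over $\operatorname{poly}(m/\eta)$ values. Up to error $\eta$, the inputs are distinct. The record is then unentangled from the sorted values, and is in the state

$$
|\mathcal R\rangle=\frac1{\sqrt{m!}}\sum_\pi|\mathrm{record}(\pi)\rangle .
$$

Run the network backwards on our increasing list and on $|\mathcal R\rangle$, with a phase $-1$ for each swap. This clears the record and maps $|i_1<\dots<i_m\rangle$ to

$$
\frac1{\sqrt{m!}}\sum_\pi\operatorname{sgn}(\pi)\,|i_{\pi(1)},\dots,i_{\pi(m)}\rangle,
$$

which represents $a_{i_1}^*\cdots a_{i_m}^*|\emptyset\rangle$.

Apply $V$ to each of the $m$ registers. This is $\Gamma(V)$, and the state remains antisymmetric. Running the network forwards, with the same phases, thus returns a superposition of increasing lists tensored with $|\mathcal R\rangle$. Discard the record and convert back to an occupation string. We have used $V$ exactly $m$ times, and $\mathbb E\,m=\bar m$. ∎
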